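# Sharp Growth Thresholds for the Differentiation of Probability Functions of Infinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdifferential formulae for probability functions with unbounded feasible sets rely on a growth condition on the data. We determine how far this condition can be relaxed. We consider arbitrarily many constraints, convex in the random vector and with a uniform Slater point at its center, under elliptical laws with regular tails. The known first-order rate is optimal: for random vectors of dimension at least two, exceeding it by any nondecreasing unbounded factor allows a nowhere differentiable probability function. If the data are bounded together with two derivatives in the decision, however, the rate can essentially be squared without losing Lipschitz continuity, and this second rate is optimal too. For light tails, including the Gaussian, and decisions in $\mathbb R^n$, there is a third regime. Suppose that the derivatives of orders $0,\dots,k$ grow at most like the $a$th power of the reciprocal tail, up to a specified polynomial factor, where $2<a<k$. Then the probability function is calm outside a set of Hausdorff dimension at most $n-(k-a)/(k-2)$. An example attains this dimension.

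**Key words.** probability functions, chance constraints, growth conditions, spherical-radial decomposition, Hausdorff dimension

**AMS subject classifications.** 90C15, 49J52, 26A27

## 1. Introduction

Let $U$ be an open ball in a Banach space $X$, let $T$ be an arbitrary index set, and let $\xi\in\mathbb R^m$ be a centered elliptical random vector. We study

$$\varphi(x):=\mathbb P\big(g_t(x,\xi)\le 0\ \ \forall t\in T\big).\tag{1.1}$$

Throughout, each $g_t:U\times\mathbb R^m\to\mathbb R$ is continuously differentiable and convex in its second argument, and there is $\eta>0$ with

$$g_t(x,0)\le-\eta\qquad\forall x\in U,\ t\in T.\tag{1.2}$$

Such functions describe the safety of a decision $x$ that must withstand both random and worst-case effects; see [12] for a recent application.

When the set of feasible realizations of $\xi$ is unbounded, smooth data need not give a smooth $\varphi$. Differentiability fails in [13, Proposition 2.2] and Lipschitz continuity fails in [7, Example 1]. The usual remedy is to restrict the growth of $\nabla_xg_t(x,z)$ as $\|z\|\to\infty$ [2, 7, 10, 13]. For infinite systems this was done by van Ackooij and Pérez-Aros [15]. If $\xi$ has density $\theta(\|z\|^2)$, their cone of nice directions is the whole space when

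$$\|\nabla_xg_t(x,z)\|\le C\,\|z\|^{-m}/\theta(\|z\|^2)\qquad\text{for large }\|z\|,\tag{1.3}$$

and [15, Theorem 3.9] then gives local Lipschitz continuity. The same rate governs the later extension to set-valued mappings [16, Definition 3.1]. Stronger conclusions, namely second derivatives or Lipschitz gradients of $\varphi$, are the subject of [11, 14]. As far as we know, it has not been determined whether (1.3) is optimal, or what remains true beyond it.

We measure growth on a scale $\psi_a$, $a\ge1$, in which $\psi_1$ is the rate in (1.3). For the standard Gaussian law,

$$\psi_1(r)\asymp r^{-m}e^{r^2/2},\qquad\psi_2(r)\asymp r^{2-2m}e^{r^2},\qquad\psi_a(r)=e^{(a+o(1))r^2/2}.$$

For the Student law with $\nu>1$ degrees of freedom, $\psi_a(r)\asymp r^{a\nu}$. Condition $\mathcal G(k,\psi)$ requires the $x$-derivatives of $g_t$ of orders $0,\dots,k$ to be uniformly $O(\psi(\|z\|))$. Let $\lambda\ge1$ be any nondecreasing unbounded function. For laws with regular tails (Assumption 2.3), we prove the following.

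- **The rate (1.3) is optimal.** If $m\ge2$, condition $\mathcal G(1,\lambda\psi_1)$ allows $\varphi$ to be nowhere differentiable.
- **One more derivative essentially squares the rate.** Under $\mathcal G(2,\psi_2)$, the function $\varphi$ is locally Lipschitzian. Further derivatives do not help: this conclusion can fail when $\mathcal G(k,\lambda\psi_2)$ holds for every $k$.
- **Beyond the second threshold, the failure has an exact size.** Let the tails be light, $X=\mathbb R^n$ and $2<a<k$. Under $\mathcal G(k,\psi_a)$, the function $\varphi$ is calm outside a set of Hausdorff dimension at most
$$n-\frac{k-a}{k-2}.$$
For compactly indexed continuous data, the spherical-radial derivative formula holds outside the same set. Moreover, $\varphi\in W^{1,p}_{\rm loc}$ for $p<a/(a-2)$. The dimension cannot be lowered, and the exponent $a/(a-2)$ cannot be raised.
- **This regime ends at $a=k$.** If $m\ge2$ and $a>k$, condition $\mathcal G(k,\psi_a)$ allows $\varphi$ to be nowhere differentiable.

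The regularity estimates hold for every index set, while each counterexample consists of one $C^\infty$ constraint. We do not decide whether $\varphi$ must be differentiable almost everywhere when $a=k\ge3$.

The underlying observation is that convexity in $z$ makes certain functions of $x$ nonnegative, so that Glaeser's inequality [6] applies to them. Our Sobolev estimate is related to the regularity of roots of a single smooth function, studied by Ghisi and Gobbino [5]. The covering argument uses the principle, familiar from Markov inequalities [8], that a polynomial cannot be small on a set of dimension greater than $n-1$.

Section 2 collects the tools. Section 3 proves the second-order result, and section 4 treats the range $2\le a<k$. Section 5 contains the examples.

## 2. Preliminaries

### 2.1. Notation

We fix a smaller open ball $U'$ concentric with $U$, and $\delta_0\in(0,1]$ such that $\mathbb B_{2\delta_0}(x)\subseteq U$ for all $x\in\overline{U'}$. Positive constants $c,C$ may change from line to line, but never depend on $t$, on $x$, or on the direction $v\in\mathbb S^{m-1}$. We write $\asymp$ for equality up to such constants, and $\vee,\wedge$ for maximum and minimum. The Clarke subdifferential is $\partial^{\mathtt C}$. A function $u$ is *calm* at $x$ if $|u(y)-u(x)|=O(\|y-x\|)$ as $y\to x$.

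### 2.2. Technical tools for nonnegative functions

The first tool is the local form of Glaeser's inequality. It follows from Taylor's formula at $\pm s$.

**Lemma 2.1.** *If $q\ge0$ is $C^2$ on $[-s,s]$ and $|q''|\le M$, then $|q'(0)|\le q(0)/s+Ms/2$.*

We call $s$ the *step*. The second tool says that a set is thin if, everywhere along it, some nonnegative function is small on the set and steep nearby. The function may change from cube to cube, which is what allows an arbitrary index set. The proof is in the appendix.

**Lemma 2.2.** *Given $n\ge1$, $k\ge3$ and $\varepsilon\in(0,1)$, there is $K$ with the following property. Let $Z\subseteq\mathbb R^n$ be bounded, and let $B,L,M>0$ and $0<\ell\le d\le1$ satisfy*

$$KB\le L\ell,\qquad KBMd^{k-2}\le L^2.\tag{2.1}$$

*Suppose that for every closed cube $Q$ of side $s\in[\ell,d]$ meeting $Z$, there are a point $y$ with $\operatorname{dist}(y,Q)\le s$ and a $C^k$ function $q\ge0$ on $\mathbb B_{2\sqrt n s}(y)$ such that*

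$$q\le B\ \text{ on }(Z\cap Q)\cup\{y\},\qquad\|\nabla q(y)\|\ge L,\qquad\|D^kq\|\le M.$$

*Then $Z$ is covered by at most $K(1+\operatorname{diam}Z)^nd^{-n}(d/\ell)^{n-1+\varepsilon}$ cubes of side at most $\ell$.*

### 2.3. Elliptical distributions and the growth scale

After a linear change of the variable $z$, we may assume that $\xi$ has density $\theta(\|z\|^2)$. We take $\theta$ to be continuous. Then $\xi=\mathcal R\zeta$, where $\zeta$ has the uniform law $\mu$ on $\mathbb S^{m-1}$, and $\mathcal R$ is independent of $\zeta$ with density $f(r)=c_mr^{m-1}\theta(r^2)$. Put

$$H(r):=\frac1{\mathbb P(\mathcal R>r)},\qquad\kappa(r):=rf(r)H(r)=\frac{rH'(r)}{H(r)}.$$

The following assumption is in force from now on.

**Assumption 2.3.** The variable $\mathcal R$ is unbounded, and $\kappa(r)/r^\gamma\to\kappa_\infty\in(0,\infty)$ for some $\gamma\ge0$. If $\gamma=0$, then $\kappa_\infty>1$.

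We call the tails *light* if $\gamma>0$. Gaussian laws have $\gamma=2$, and exponential power laws give every $\gamma>0$. Student laws have $\gamma=0$ and $\kappa_\infty=\nu$. For $a\ge1$ define

$$\psi_a(r):=H(r)^a(1+r)^{-\gamma}.$$

For large $r$ we have $\psi_1(r)\asymp1/(rf(r))$, which is the rate in (1.3).

**Lemma 2.4.** *For $a\ge1$ there is $r_*\ge1$ such that the following hold for $r\ge r_*$.*

(a) *$\kappa(r)\ge1$ and $\kappa(r)\asymp r^\gamma$. If $|s-r|\le r^{1-\gamma}/2$, then $H(s)\asymp H(r)$ and $f(s)\asymp r^{\gamma-1}/H(r)$.*

(b) *$\psi_a(s)/s$ is nondecreasing on $[r_*,\infty)$, and $\psi_a(s)\ge c\,r^{\gamma-1}(s-r)\psi_a(r)$ for $s\ge r$.*

(c) *$r^\gamma=H(r)^{o(1)}$ as $r\to\infty$. If $\gamma>0$, then also $H(\delta r)=H(r)^{\delta^\gamma+o(1)}$ for each fixed $\delta>0$.*

*Proof.* Items (a) and (c) follow by integrating $(\log H)'=\kappa(r)/r$. For $s\ge r\ge r_*$,

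$$s\psi_a'(s)/\psi_a(s)\ge a\kappa(s)-\gamma\ge E:=1\vee cr^\gamma.$$

Hence $\psi_a(s)/\psi_a(r)\ge(s/r)^E\ge1+E(s-r)/r$, which gives (b). ∎

**Definition 2.5.** Let $k\ge1$ be an integer and let $\psi$ be locally bounded. The system satisfies $\mathcal G(k,\psi)$ if each $g_t(\cdot,z)$ is $C^k$ and

$$\|D_x^ig_t(x,z)\|\le C\psi(\|z\|)\qquad\forall\,0\le i\le k,\ t\in T,\ x\in U,\ z\in\mathbb R^m.$$

Such a family is uniformly bounded on bounded sets. By convexity,

$$g_t(x,z)\ge-C_0(1+\|z\|)\tag{2.2}$$

for some $C_0$, and the family is uniformly locally Lipschitzian. Hypotheses 1–3 of [15, Theorem 3.9] therefore hold, by [15, section 3.4]. Only the growth hypothesis of that theorem is at issue.

### 2.4. The spherical-radial representation

Set

$$\rho_t(x,v):=\sup\{r\ge0:g_t(x,rv)\le0\},\qquad\tau_t:=1/H(\rho_t),$$

with $\tau_t=0$ when $\rho_t=\infty$. Put $\rho:=\inf_t\rho_t$ and $\tau:=\sup_t\tau_t$. The radial function of [15] is $e=1-\tau$, and

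$$\varphi(x)=1-\int_{\mathbb S^{m-1}}\tau(x,v)\,d\mu(v).\tag{2.3}$$

Let $F(x):=\{v:\rho(x,v)<\infty\}$, and let $I(x)$ be its complement in the sphere.

By (1.2) and convexity, $g_t(x,rv)$ has the sign of $r-\rho_t(x,v)$. Hence $\rho_t$, with values in $(0,\infty]$, and $\tau_t$ are continuous. Where $\tau_t>0$, the implicit function theorem gives, with $z=\rho_t(x,v)v$,

$$\nabla_x\tau_t(x,v)=\frac{\kappa(\rho_t)\,\tau_t}{A}\,\nabla_xg_t(x,z),\qquad A:=\langle\nabla_zg_t(x,z),z\rangle\ge\eta.\tag{2.4}$$

We shall use the following *truncation principle*. If $u$ is continuous on a segment and has derivative bounded by $C$ on $\{\alpha<u<\beta\}$, then $(u\vee\alpha)\wedge\beta$ is $C$-Lipschitzian. Under any condition $\mathcal G(k,\psi)$, it follows from (2.4) that

$$\text{for each }\beta>0,\ \text{the functions }\tau(\cdot,v)\vee\beta\text{ are Lipschitzian, uniformly in }v.\tag{2.5}$$

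## 3. Lipschitz continuity under second-order growth

Formula (2.4) only involves $\nabla_xg_t$ at points where $g_t=0$. We show that at these points the gradient is no larger than roughly the square root of the growth bound. Put $a_0:=1$ if $\gamma>0$, and $a_0:=1\vee(2/\kappa_\infty)$ if $\gamma=0$. In both cases $a_0<2$.

**Proposition 3.1.** *If $\mathcal G(2,\psi_a)$ holds with $a>a_0$, then $\tau(\cdot,v)^{a/2}$ is Lipschitzian on $U'$, uniformly in $v$.*

*Proof.* Put $W(r):=r^{-1-\gamma}H(r)^{a/2}$. Since $a>a_0$, we may enlarge $r_*$ and choose $\varepsilon>0$ so that $a/2-(1+\gamma)/\kappa\ge\varepsilon$ on $[r_*,\infty)$. Then $W/H^\varepsilon$ is nondecreasing there.

Fix $t$, $v$ and $x\in U'$ with $r_0:=\rho_t(x,v)<\infty$. We claim that

$$\|\nabla_x\tau_t(x,v)\|\le C\,\tau_t(x,v)^{1-a/2}.\tag{3.1}$$

For $r_0\le r_*$ this follows from (2.4), so assume $r_0>r_*$.

Define $r_0>r_1>\dots>r_J\ge r_*$ by $H(r_j)=2^{-j}H(r_0)$, with $J$ maximal. Since $\kappa\ge1$, we have $r_j\le2r_{j+1}$ and $r_J\le2r_*$. The identity $\int_{r_{j+1}}^{r_j}\kappa(r)\,dr/r=\log2$ then yields

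$$1/r_{j+1}-1/r_j\le Cr_j^{-1-\gamma}.\tag{3.2}$$

For a unit vector $h\in X$ and $|s|\le\delta_0$, put

$$u(s,r):=g_t(x+sh,rv),\qquad p(s,r):=\frac{u(s,r)-u(s,0)}r,\qquad q_j(s):=p(s,r_j)-p(s,r_{j+1}).$$

Convexity of $u$ in $r$ gives $q_j\ge0$. It also shows that $r\partial_ru(0,r)-u(0,r)$ is nondecreasing in $r$, and the value of this function at $r_0$ is $A$. Since $u(0,0)<0$, we obtain $\partial_rp(0,r)\le A/r^2$ for $r\le r_0$. By (3.2), the growth condition and Lemma 2.4(b),

$$q_j(0)\le CA\,r_j^{-1-\gamma},\qquad|q_j''|\le C\,r_j^{-1-\gamma}H(r_j)^a.$$

Apply Lemma 2.1 with step $\delta_0H(r_j)^{-a/2}$. As $A\ge\eta$, we get

$$|q_j'(0)|\le CA\,W(r_j)\le CA\,2^{-\varepsilon j}W(r_0).$$

The quantities $|\partial_sp(0,r_J)|$ and $|\partial_su(0,0)|$ are bounded, and $W(r_0)\ge W(r_*)$. Summing over $j$ therefore gives

$$|\partial_su(0,r_0)|\le CA\,r_0W(r_0)=CA\,r_0^{-\gamma}H(r_0)^{a/2}.$$

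Inserting this in (2.4) proves (3.1).

Thus $\tau_t^{a/2}$ has uniformly bounded gradient wherever it is positive. By the truncation principle, the functions $\tau_t(\cdot,v)^{a/2}$ have a common Lipschitz constant on $U'$, which passes to their supremum. ∎

**Theorem 3.2.** *Let Assumption 2.3 and $\mathcal G(2,\psi_a)$ hold, with $T$ arbitrary.*

(i) *If $a\le2$, then $\varphi$ is locally Lipschitzian on $U$. If in addition $X$ is separable, then*

$$\partial^{\mathtt C}\varphi(x)\subseteq\int_{\mathbb S^{m-1}}\partial_x^{\mathtt C}e(x,v)\,d\mu(v)\qquad\forall x\in U,$$

*and for $a<2$ the integral may be restricted to $F(x)$.*

(ii) *If $a>2$, then $\varphi$ is locally Hölder continuous with exponent $2/a$.*

*Proof.* Since $\psi_a$ increases with $a$, we may assume $a>a_0$. Write $\tau=(\tau^{a/2})^{2/a}$. Proposition 3.1 shows that the functions $e(\cdot,v)$ are uniformly Lipschitzian on $U'$ in case (i), and uniformly $2/a$-Hölder in case (ii). By (2.3), so is $\varphi$.

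The inclusion is Clarke's interchange theorem for uniformly Lipschitzian integrands [1, Theorem 2.7.2]. If $a<2$, the map $s\mapsto s^{2/a}$ is $C^1$ with derivative zero at $0$. Hence $\partial_x^{\mathtt C}e(x,v)=\{0\}$ for $v\in I(x)$. ∎

*Example 3.3.* Let $\xi$ be standard Gaussian and $g(x,z)=x^2\exp(0.9\|z\|^2)+z_1-1$. At $x=0$ the feasible set is unbounded and every cone of nice directions is $\{0\}$, so [15, Theorem 3.9] does not apply. Theorem 3.2(i) applies with $a=1.9$.

For Student laws, the theorem raises the admissible polynomial order of growth from $\nu$ to $2\nu$.

## 4. Differentiation beyond the Lipschitz threshold

In this section $X=\mathbb R^n$, the tails are light, and $\mathcal G(k,\psi_a)$ holds with $2\le a<k$. By (2.2), the functions

$$q_{t,z}:=g_t(\cdot,z)+C_0(1+\|z\|)$$

are nonnegative on $U$.

We say that $r$ lies in *shell $j$* if $2^j\le H(r)\le2^{j+1}$. Given a small $\varepsilon>0$, put $B_j:=2^{\varepsilon j}$ and $M_j:=2^{aj}$. Suppose that $j$ is large, that $\rho_t(y,v)$ lies in shell $j$, and that $z=\rho_t(y,v)v$. Then Lemma 2.4(c), the growth condition and (2.4) give

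$$q_{t,z}(y)=C_0(1+\|z\|)\le B_j/2,\qquad\|D^iq_{t,z}\|\le M_j\ \text{ on }U\quad(1\le i\le k),\tag{4.1}$$

$$\|\nabla_x\tau_t(y,v)\|\le2^{-j}B_j\|\nabla_xg_t(y,z)\|.\tag{4.2}$$

### 4.1. The exceptional set

We need one exceptional set that serves all directions $v$ at once. The recession directions of the feasible set make this possible.

**Proposition 4.1.** *Let $\Sigma$ be the set of $x\in U$ at which one of the following fails as $y\to x$:*

(a) *$\sup_v|\tau(y,v)-\tau(x,v)|=O(\|y-x\|)$;*

(b) *$\tau(y,v)=o(\|y-x\|)$ for each $v\in I(x)$.*

*Then $\dim_H\Sigma\le n-1+(a-2)/(k-2)$.*

*Proof.* Fix a small $\varepsilon>0$, and choose $\delta\in(0,1)$ with $a\delta^\gamma<\varepsilon$. Cover the sphere by finitely many relatively open sets $V$ of diameter at most $\delta$.

Let $Y_{j,V}$ consist of the points $y\in U$ for which there are $t\in T$ and $v\in V$ such that $\rho_t(y,v)$ lies in shell $j$ and

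$$\|\nabla_xg_t(y,\rho_t(y,v)v)\|\ge L_j:=2^{(1-2\varepsilon)j}.$$

Define

$$Z_{j,V}:=\big\{x\in U':\ I(x)\cap V\ne\emptyset,\ \ \|x-y\|\le2^{-(1-\varepsilon)j}\text{ for some }y\in Y_{j,V}\big\},$$

and put $\Sigma_\varepsilon:=\bigcup_V\limsup_jZ_{j,V}$.

*Step 1: the size of $\Sigma_\varepsilon$.* Let $j$ be large and $x\in Z_{j,V}$. Take $y,t,v$ as in the definitions, and put $z=\rho_t(y,v)v$.

Consider any $x'\in Z_{j,V}$ and choose $w\in I(x')\cap V$. The convex function $g_t(x',\cdot)$ is bounded above on the ray $\mathbb R_+w$. It is therefore nonincreasing along every line with direction $w$ [9, Theorem 8.6]. Since $\|v-w\|\le\delta$, Lemma 2.4 gives

$$g_t(x',z)\le g_t(x',z-\|z\|w)\le C\psi_a(\delta\|z\|)\le B_j/2.$$

Together with (4.1), this shows that $q_{t,z}\le B_j$ on all of $Z_{j,V}$.

Lemma 2.2 now applies to $Z_{j,V}$ with $B_j,L_j,M_j$ and

$$\ell_j:=2^{-(1-4\varepsilon)j},\qquad d_j:=2^{-j(a-2+6\varepsilon)/(k-2)}.$$

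Indeed, $\ell_j\le d_j$ for small $\varepsilon$ because $a<k$. The required balls lie in $U$ because $d_j\to0$. Finally,

$$\frac{B_j}{L_j\ell_j}=\frac{B_jM_jd_j^{k-2}}{L_j^2}=2^{-\varepsilon j},$$

so (2.1) holds for large $j$. Hence $Z_{j,V}$ is covered by at most $Cd_j^{-1}\ell_j^{-(n-1+\varepsilon)}=C\ell_j^{-s_\varepsilon}$ cubes of side at most $\ell_j$, where

$$s_\varepsilon:=n-1+\varepsilon+\frac{a-2+6\varepsilon}{(k-2)(1-4\varepsilon)}.$$

Since $\sum_j\ell_j^{s-s_\varepsilon}<\infty$ for $s>s_\varepsilon$, we conclude that $\dim_H\Sigma_\varepsilon\le s_\varepsilon$.

*Step 2: $\Sigma\cap U'\subseteq\Sigma_\varepsilon$.* Let $x\in U'\setminus\Sigma_\varepsilon$. Choose a large $j_0$ such that $x$ lies in no $Z_{j,V}$ with $j\ge j_0$. Let $O\supseteq I(x)$ be the union of those $V$ that meet $I(x)$.

Fix $\beta\in(0,2^{-j_0}]$, take $y$ close to $x$, and put $\alpha:=\|y-x\|^{1/(1-\varepsilon)}<\beta$. Let $t\in T$ and $v\in V$, where $V$ meets $I(x)$. Suppose that $y'\in[x,y]$ satisfies $\alpha<\tau_t(y',v)<\beta$, and choose $j$ with $2^{-j-1}<\tau_t(y',v)\le2^{-j}$. Then $j\ge j_0$ and $\|y'-x\|\le2^{-(1-\varepsilon)j}$, so $y'\notin Y_{j,V}$. By (4.2),

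$$\|\nabla_x\tau_t(y',v)\|\le2^{-\varepsilon j}\le(2\beta)^\varepsilon.$$

Applying the truncation principle and taking the supremum over $t$, we find

$$|\tau(y,v)\wedge\beta-\tau(x,v)\wedge\beta|\le(2\beta)^\varepsilon\|y-x\|+\|y-x\|^{1/(1-\varepsilon)}\qquad\forall v\in O.$$

As $\beta$ can be arbitrarily small, (b) follows. Combined with (2.5), the estimate also gives (a) for $v\in O$.

On the compact complement of $O$, the function $\tau(x,\cdot)$ is positive and lower semicontinuous, hence bounded away from zero. There (a) follows from (2.5) alone.

To finish, let $\varepsilon\to0$ and exhaust $U$ by countably many balls $U'$. ∎

### 4.2. Sobolev regularity and the derivative formula

**Proposition 4.2.** *If $a>2$ and $1<p<a/(a-2)$, then $\varphi\in W^{1,p}(U')$.*

*Proof.* We first consider a finite subsystem. All constants will be independent of its choice.

Fix $v$ and a large $j$. Let $Z(j,L)$ be the compact set of $y\in\overline{U'}$ such that $\rho(y,v)$ lies in shell $j$ and $\|\nabla_xg_t(y,\rho(y,v)v)\|\ge L$ for some *active* index $t$, that is, one with $\rho_t(y,v)=\rho(y,v)$. If this set is nonempty, then (4.1) and Lemma 2.1 with step $\delta_0(B_j/M_j)^{1/2}$ give

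$$L^2\le CB_jM_j.\tag{4.3}$$

Given a cube $Q$ meeting $Z(j,L)$, choose $y\in Z(j,L)\cap Q$ minimizing $\rho(\cdot,v)$, a corresponding index $t$, and $z=\rho(y,v)v$. Then $g_t(\cdot,z)\le0$, and so $q_{t,z}\le B_j$, on $Z(j,L)\cap Q$. Put

$$\ell:=KB_j/L,\qquad d:=c\big(L^2/(B_jM_j)\big)^{1/(k-2)}.$$

By (4.3), a small $c$ ensures both (2.1) and $2\sqrt n\,d\le\delta_0$. Lemma 2.2 yields

$$\operatorname{vol}Z(j,L)\le C(\ell/d)^{1-\varepsilon}.\tag{4.4}$$

If $\ell>d$, this bound is trivial.

Wherever $\tau(\cdot,v)$ is positive and differentiable, its gradient is that of an active $\tau_t$. This gradient is bounded on any finite collection of shells. On a shell with large $j$, (4.2) bounds it by $1$ unless

$$\|\nabla_xg_t\|\in[L,2L)\quad\text{for some }L=2^{(1-\varepsilon)j+i},\ \ i\in\{0,1,2,\dots\}.$$

Write $L=2^{\sigma j}$. By (4.3), only $O(j)$ values of $L$ occur, and $1-\varepsilon\le\sigma\le a/2+\varepsilon$. By (4.2) and (4.4), each of them contributes at most $C2^{j(E(\sigma)+O(\varepsilon))}$ to $\int_{U'}\|\nabla_x\tau\|^p$, where

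$$E(\sigma):=p(\sigma-1)-\sigma+\frac{a-2\sigma}{k-2}.$$

This function is affine, and

$$E(1)=-\frac{k-a}{k-2}<0,\qquad E(a/2)=\frac{p(a-2)-a}2<0.$$

For small $\varepsilon$, the contributions are therefore summable over $j$. Hence the functions $\tau(\cdot,v)\vee\beta$ are bounded in $W^{1,p}(U')$, uniformly in $v$ and $\beta\in(0,1)$. Integrating over $v$ and letting $\beta\to0$ bounds the probability function of the finite subsystem in $W^{1,p}(U')$.

For general $T$, the Lindelöf property of $U\times\mathbb S^{m-1}$ shows that $\tau$ is the supremum of countably many $\tau_t$. So $\varphi$ is a pointwise limit of probability functions of finite subsystems. Weak compactness in $W^{1,p}(U')$ completes the proof. ∎

**Theorem 4.3.** *Let Assumption 2.3 hold with $\gamma>0$, let $X=\mathbb R^n$, and let $\mathcal G(k,\psi_a)$ hold with $2\le a<k$. There is a set $\Sigma\subseteq U$ with*

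$$\dim_H\Sigma\le n-\frac{k-a}{k-2}$$

*for which the following hold.*

(i) *The function $\varphi$ is calm at every point of $U\setminus\Sigma$ and differentiable almost everywhere. If $a>2$, then $\varphi\in W^{1,p}_{\rm loc}(U)$ for $1\le p<a/(a-2)$.*

(ii) *Suppose that $T$ is a compact metric space and $(t,x,z)\mapsto(g_t(x,z),\nabla g_t(x,z))$ is continuous. Then, for $x\in U\setminus\Sigma$ and $h\in\mathbb R^n$,*

$$\varphi'(x;h)=-\int_{F(x)}f(\rho(x,v))\max_{t:\ \rho_t(x,v)=\rho(x,v)}\frac{\langle\nabla_xg_t(x,\rho(x,v)v),h\rangle}{\langle\nabla_zg_t(x,\rho(x,v)v),v\rangle}\,d\mu(v).\tag{4.5}$$

(iii) *If $T$ is a singleton, then $\varphi$ is Fréchet differentiable at every point of $U\setminus\Sigma$.*

*Proof.* Take $\Sigma$ from Proposition 4.1. Calmness follows from item (a) of that proposition and (2.3). By Stepanov's theorem [4, Theorem 3.1.9], a function is differentiable at almost every point where it is calm. With Proposition 4.2, this proves (i).

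For (ii), let $v\in F(x)$. Near $x$, the function $\tau(\cdot,v)$ is the maximum of the $\tau_t(\cdot,v)$ over the compact set $\{t:\tau_t(x,v)\ge\tau(x,v)/2\}$. These functions and their gradients (2.4) are jointly continuous. Danskin's theorem thus shows that $\tau'(x,v;h)$ is the integrand of (4.5). For $v\in I(x)$ the derivative is zero, by item (b). Item (a) justifies dominated convergence in (2.3).

For (iii), apply the same argument to the Fréchet remainders of the functions $\tau(\cdot,v)$. ∎

## 5. Optimality of the growth conditions

In this section a *smooth constraint* is a function $g\in C^\infty(\mathbb R\times\mathbb R^m)$ that is convex in $z$ and satisfies $g(x,0)=-1$. The growth conditions will hold for all $x\in\mathbb R$. Examples on $\mathbb R^n$ are obtained by letting $g$ depend on the first coordinate of the decision only.

We fix a nondecreasing unbounded function $\lambda:\mathbb R_+\to[1,\infty)$. We also fix a convex $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi(1)=1$, and $0<\chi'\le2$ on $(0,\infty)$.

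### 5.1. The second-order rate

**Proposition 5.1.** *For each $a\ge2$ there is a smooth constraint that satisfies $\mathcal G(k,\lambda\psi_a)$ for every $k$, and for which $\varphi$ is not $2/a$-Hölder on any neighborhood of $0$.*

*Proof.* Take $b\in C_c^\infty(-\frac14,\frac14)$ with $0\le b\le1$ and $b=1$ near $0$. The functions $b_j(x):=b(2^jx-1)$, $j\ge1$, have disjoint supports. Put

$$w_j:=\tfrac14r_j^{1-\gamma},\qquad\Lambda_j:=j^2r_j^{-\gamma}H(r_j)^a,\qquad\delta_j:=j^{-1}H(r_j)^{-a/2},$$

where $r_j\ge r_*\vee2^{j^2}$ is so large that $\lambda(r_j)\ge2^{j^2}$ and $b_j(2^{-j}+\delta_j)=1$. Define

$$g(x,z):=-1+\sum_jb_j(x)\left[\frac{\|z\|^2}{(r_j+2w_j)^2}+\Lambda_j(x-2^{-j})^2\chi\Big(\frac{\|z\|-r_j}{w_j}\Big)\right].$$

The series of first terms converges locally uniformly with all its derivatives, and the series of second terms is locally finite. So $g$ is a smooth constraint.

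By Lemma 2.4(b), the $i$th $x$-derivative of the $j$th summand is bounded by

$$C_i2^{ij}\Big(r_j^{-2}\|z\|^2+j^2\psi_a(\|z\|)\mathbf 1_{\{\|z\|\ge r_j\}}\Big).$$

Since $\psi_a(r)\ge\psi_1(r)^2\ge cr^2$, the choice of $r_j$ gives $\mathcal G(k,\lambda\psi_a)$ for every $k$.

At $x=2^{-j}$, the feasible set is the ball of radius $r_j+2w_j$. At $x=2^{-j}+\delta_j$ and $\|z\|\ge r_j+w_j$, we have $g\ge-2w_j/r_j+r_j^{-\gamma}>0$. Hence, by Lemma 2.4(a),

$$\varphi(2^{-j})-\varphi(2^{-j}+\delta_j)\ge\int_{r_j+w_j}^{r_j+2w_j}f(r)\,dr\ge\frac c{H(r_j)}=c\,j^{2/a}\delta_j^{2/a}.\qquad∎$$

### 5.2. The dimension of the exceptional set

**Proposition 5.2.** *Let $\gamma>0$ and $2<a<k$, and put $s:=(a-2)/(k-2)$. There are a smooth constraint satisfying $\mathcal G(k,\psi_a)$ and a compact set $E\subseteq[0,1]$ with $\dim_HE\ge s$ such that*

$$\liminf_{y\downarrow x}\frac{\varphi(y)-\varphi(x)}{y-x}=-\infty\qquad\forall x\in E.$$

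*Proof.* Take a rapidly increasing sequence $r_j\ge r_*\vee2^j$, and put

$$H_j:=H(r_j),\qquad p_j:=\mathbb P(\xi_1\ge r_j+1),\qquad\ell_j:=\frac{p_j}{r_j},\qquad d_j:=\Big(\frac{r_j^2}{\ell_j^2\,\psi_a(r_j)}\Big)^{1/(k-2)}.$$

For each $\delta>0$,

$$\frac{\mathbb P\big(\zeta_1\ge1/(1+\delta)\big)}{H\big((1+\delta)(r_j+1)\big)}\le p_j\le\frac1{H_j}.$$

Lemma 2.4(c) therefore gives $\ell_j=H_j^{-1+o(1)}$ and $d_j=H_j^{-s+o(1)}$. Since $0<s<1$, we may choose the sequence so that $10\ell_j\sqrt{r_j}\le d_j\le1$ and $\log H_j/\log H_{j+1}\to0$.

Define

$$h_j(x):=\Big(\frac{d_j}{\pi\ell_j}\Big)^2\sin^2\frac{\pi x}{d_j},\qquad g(x,z):=-1-z_1+\sum_jh_j(x)\chi(z_1-r_j).$$

The sum is locally finite, so $g$ is a smooth constraint. For $0\le i\le k$ we have $|h_j^{(i)}|\le Cd_j^{2-k}\ell_j^{-2}=C\psi_a(r_j)/r_j^2$. By Lemma 2.4(b), the corresponding derivative of the $j$th summand is at most $C\psi_a(\|z\|)/r_j$. Summing over $j$ proves $\mathcal G(k,\psi_a)$.

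Let

$$E:=\{x\in[0,1]:\operatorname{dist}(x,d_j\mathbb Z)\le\ell_j/r_j\ \ \forall j\}.$$

For every decision, the feasible set lies in the half-space $\{z_1\ge-1\}$. For $x\in E$ it is the whole half-space, because $\sum_jh_j(x)\le\sum_jr_j^{-2}\le1/3$.

Now let $x\in E$ and $y_j:=x+4\ell_j\sqrt{r_j}$. Then $\operatorname{dist}(y_j,d_j\mathbb Z)\ge3\ell_j\sqrt{r_j}$, so $h_j(y_j)\ge36r_j/\pi^2>r_j+2$. Thus $g(y_j,z)>0$ for $z_1=r_j+1$ and, by convexity, for all larger $z_1$. It follows that

$$\varphi(x)-\varphi(y_j)\ge p_j=\tfrac14\sqrt{r_j}\,(y_j-x).$$

For the dimension we use the following estimate [3, Example 4.6]. Suppose that in a nested construction each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps of length at least $\epsilon_j$, with $\epsilon_j$ decreasing. Then the limit set has dimension at least

$$\liminf_j\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\epsilon_j)}.$$

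For $E$ we may take $\epsilon_j=d_j/2$ and, for $j\ge2$, $m_j=\lfloor\ell_{j-1}/(r_{j-1}d_j)\rfloor$. Then $m_{j-1}=H_{j-1}^{s+o(1)}$ and $m_j\epsilon_j=H_{j-1}^{-1+o(1)}$. Hence $\dim_HE\ge s$. ∎

At every point of $E$ the right-hand side of (4.5) is zero. The formula thus returns a finite value although $\varphi$ is not even calm there.

### 5.3. Nowhere differentiable probability functions

The last construction is a series of Weierstrass type. To keep $g$ convex and prevent the terms from interfering, we place the oscillations on disjoint patches along the boundary of one unbounded convex set.

**Proposition 5.3.** *Let $m\ge2$. Suppose that either $k=1$ and $\psi=\lambda\psi_1$, or $k\ge1$ and $\psi=\psi_a$ with $a>k$. Then there is a smooth constraint satisfying $\mathcal G(k,\psi)$ for which $\varphi$ is calm at no point.*

*Proof.* *Step 1: the patches.* For $j\ge1$ put $\alpha_j:=\frac34\,2^{-j}$, $\epsilon_j:=\frac12\sin2^{-j-2}$, and

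$$v_j:=(\cos2^{-j},\sin2^{-j},0,\dots,0),\qquad n_j:=(-\sin\alpha_j,\cos\alpha_j,0,\dots,0).$$

Then $\langle n_j,v_j\rangle>0$, and $\langle n_i,v_j\rangle\le-2\epsilon_i$ for $i<j$. The function

$$G_j(w):=\chi\big(\langle n_j,w\rangle+\epsilon_j\sqrt{1+\|w\|^2}-1\big)$$

is smooth, convex and $3$-Lipschitzian. It vanishes for $\|w\|\le1/2$ and on the cone $\{\langle n_j,w\rangle+\epsilon_j\|w\|\le0\}$. Its Hessian is positive definite wherever $G_j>0$.

Let $w_j$ be the positive multiple of $v_j$ with $G_j(w_j)=1$, and note that $\|w_j\|>3/2$. Choose a small closed ball $\mathcal B_j$ centered at $w_j$, and $c_j>0$, such that on $\mathcal B_j$

$$\|w\|\ge1,\qquad D^2G_j\succeq c_j\,\mathrm{Id},\qquad G_i=0\quad\text{for }i<j.$$

*Step 2: one oscillation.* Fix $j$; in this step constants may depend on $j$. We claim that for each large $R$ there are $N\ge1$ and a nonnegative $\Pi\in C_c^\infty(\operatorname{int}R\mathcal B_j)$ with

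$$\|D^2\Pi\|\le c_j/R^2,\qquad N^k\Pi(z)\le\psi(\|z\|),\tag{5.1}$$

such that

$$\omega:=\mathbb P\big(|G_j(\xi/R)-1|<\Pi(\xi)\big)$$

satisfies $N\omega\to\infty$ as $R\to\infty$.

Consider first $k=1$ and $\psi=\lambda\psi_1$. Let $\mathcal B'$ be the open ball concentric with $\mathcal B_j$ of half its radius. The directions $v$ whose ray meets $\{G_j=1\}$ at a point $s(v)v\in\mathcal B'$ form a nonempty open set $V$. Choose $\Psi\in C_c^\infty(\operatorname{int}R\mathcal B_j)$ with $0\le\Psi(z)\le\lambda(R)\psi_1(\|z\|)$, and with $\Psi$ at least half of this upper bound on $R\mathcal B'$. Then $\Pi:=\Psi/N$ satisfies (5.1) for large $N$.

Let $v\in V$ and $r_v:=Rs(v)$. For large $N$, the event defining $\omega$ contains all points $rv$ with $|r-r_v|\le R\Psi(r_vv)/(6N)$. By Fatou's lemma and $rf(r)\psi_1(r)\asymp1$,

$$\liminf_{N\to\infty}N\omega\ge\frac13\int_VR\,\Psi(r_vv)f(r_v)\,d\mu(v)\ge c\lambda(R).$$

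A sufficiently large $N=N(R)$ proves the claim in this case.

Now let $\psi=\psi_a$ with $a>k$, and put $r:=R\|w_j\|$. Take a smooth function $0\le b\le1$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Set

$$\Pi(z):=c''r^{-2\gamma}\,b\Big(\frac{z-Rw_j}{c'r^{1-\gamma}}\Big),\qquad N:=\psi_a(r)^{1/k}.$$

By Lemma 2.4(a), choosing first $c'$ and then $c''$ small gives the required support and (5.1). The event defining $\omega$ contains a ball of radius $cr^{1-2\gamma}$ around $Rw_j$. On this ball the density of $\xi$ is at least $cr^{\gamma-m}/H(r)$. Lemma 2.4(c) gives $N\omega\ge H(r)^{a/k-1+o(1)}\to\infty$, which proves the claim.

*Step 3: the series.* We choose radii $R_j\ge2^j$ inductively, with $R_{j+1}\ge2R_j\max_{\mathcal B_j}\|w\|$, and take $N_j,\Pi_j,\omega_j$ from Step 2. Define

$$g(x,z):=-1+\sum_j\big[G_j(z/R_j)+\cos(N_jx)\,\Pi_j(z)\big].$$

The sum is locally finite, and each bracket is convex in $z$ by (5.1). So $g$ is a smooth constraint. The patches $R_j\mathcal B_j$ are disjoint, and on the $j$th patch all brackets except the $j$th vanish. Condition $\mathcal G(k,\psi)$ follows from (5.1) and $1+\sum_jG_j(z/R_j)\le1+3\|z\|\le C\psi(\|z\|)$.

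Outside the patches, $g$ does not depend on $x$. Hence

$$\varphi=\text{const}+\sum_ju_j,\qquad u_j(x):=\mathbb P\big(\xi\in R_j\mathcal B_j,\ g(x,\xi)\le0\big).$$

The function $u_j$ depends only on the choices made at stage $j$. It has period $2\pi/N_j$, and

$$0\le u_j\le1/H(R_j),\qquad u_j(\pi/N_j)-u_j(0)\ge\omega_j.$$

Up to an additive constant, $u_j$ is the probability function of the constraint obtained by keeping only the $j$th bracket. It is therefore Lipschitzian, by Theorem 3.2 and periodicity.

By Step 2, we may take each $R_j$ so large that

$$N_j\omega_j\ge4\pi\Big(j+\sum_{i<j}\operatorname{Lip}u_i\Big),\qquad\frac1{H(R_j)}\le2^{-j-2}\min_{i<j}\omega_i.$$

In particular $N_j\to\infty$. Given $x$ and $j$, there is $y$ with $|y-x|\le\pi/N_j$ and $|u_j(y)-u_j(x)|\ge\omega_j/2$. The terms with $i>j$ change by at most $\omega_j/4$ in total. Consequently,

$$\frac{|\varphi(y)-\varphi(x)|}{|y-x|}\ge\frac{N_j\omega_j}{4\pi}-\sum_{i<j}\operatorname{Lip}u_i\ge j.\qquad∎$$

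We can now collect the lower bounds.

**Theorem 5.4.** *Let Assumption 2.3 hold, let $X=\mathbb R^n$, and let $\lambda\ge1$ be nondecreasing and unbounded. Each of the following occurs for a single $C^\infty$ constraint that is convex in $z$ and has $g(x,0)=-1$.*

(i) *For $m\ge2$: condition $\mathcal G(1,\lambda\psi_1)$ holds and $\varphi$ is nowhere differentiable.*

(ii) *For any $a\ge2$: condition $\mathcal G(k,\lambda\psi_a)$ holds for all $k$ and $\varphi$ is not locally $2/a$-Hölder. For $a=2$, this means that $\varphi$ is not locally Lipschitzian.*

(iii) *For $\gamma>0$ and any $2<a<k$: condition $\mathcal G(k,\psi_a)$ holds and the set where $\varphi$ is not differentiable has Hausdorff dimension exactly $n-(k-a)/(k-2)$.*

(iv) *For any $a>2$ and $p>a/(a-2)$: condition $\mathcal G(k,\psi_a)$ holds for all $k$ and $\varphi\notin W^{1,p}_{\rm loc}$.*

(v) *For $m\ge2$ and any $a>k\ge1$: condition $\mathcal G(k,\psi_a)$ holds and $\varphi$ is nowhere differentiable.*

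*Proof.* Items (i) and (v) are Proposition 5.3, and (ii) is Proposition 5.1. In (iii), the set contains $E\times\mathbb R^{n-1}$ by Proposition 5.2, and Theorem 4.3(iii) gives the matching upper bound.

For (iv), choose $a'\in(2,a)$ with $1-1/p\ge2/a'$. Apply Proposition 5.1 with exponent $a'$ and factor $H^{a-a'}$ in place of $\lambda$. A $W^{1,p}$ function of one variable is Hölder with exponent $1-1/p$, so the resulting $\varphi$ is not in $W^{1,p}_{\rm loc}$. ∎

*Remark 5.5.* For a single constraint, the restriction $m\ge2$ in (i) and (v) is necessary. If $m=1$, each of the two functions $\tau(\cdot,\pm1)$ is $C^1$ where it is positive and on the interior of its zero set. So $\varphi$ is $C^1$ on a dense open set.

## Concluding remarks

For the laws considered here and $m\ge2$, the growth rate of [15] is the best one that can be stated in terms of first derivatives. A second derivative raises it to $\psi_2$, and no further derivative raises it again. Under light tails and in finite dimension, higher derivatives instead limit the size of the set on which differentiation fails. Two questions remain open: whether $\varphi$ is differentiable almost everywhere when $a=k\ge3$, and what replaces Theorem 4.3 for polynomial tails.

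## Appendix A. Proof of Lemma 2.2

We use Wongkew's theorem [17] in the following form. For a nonzero polynomial $P$ on $\mathbb R^n$ of degree less than $k$, and $0<\delta\le\sqrt n$, the $\delta$-neighborhood of $\{P=0\}\cap[0,1]^n$ has volume at most $C(n,k)\delta$.

Divide $[0,1]^n$ into $\Delta^n$ equal closed subcubes. By this theorem, $\{P=0\}$ meets at most $C_1\Delta^{n-1}$ of them, where $C_1=C_1(n,k)$. Fix an integer $\Delta\ge2$ with $C_1\le\Delta^\varepsilon$.

There is $c_1>0$ such that, for every such $P$, the set $\{|P|\le c_1\max_{[0,1]^n}|P|\}$ also meets at most $\Delta^{n-1+\varepsilon}$ subcubes. Otherwise, a sequence of normalized counterexamples with $c_1\to0$ would have a nonzero limit point whose zero set meets too many subcubes. By scaling, the statement holds on every cube.

Now let $Q,s,y,q$ be as in the lemma. Let $P$ be the Taylor polynomial of $q$ at $y$ of degree $k-1$, and put $N:=\max_Q|P|$. The ball $\mathbb B_{2\sqrt ns}(y)$ contains $Q$ and lies in a fixed dilate of $Q$. On this ball, Taylor's theorem and the equivalence of norms on polynomials give

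$$|q-P|\le CMs^k,\qquad\|D^2q\|\le Cs^{-2}(N+Ms^k),$$

with $C=C(n,k)$.

If $K\ge2$, then $2B/L\le s$. Lemma 2.1, applied with step $2B/L$ in the direction of $\nabla q(y)$, yields

$$L^2s^2/B\le C(N+Ms^k).$$

By (2.1), both $B$ and $Ms^k$ are at most $L^2s^2/(KB)$. For large $K$ we therefore have $N\ge L^2s^2/(2CB)>0$, and

$$|P|\le B+CMs^k\le C'N/K\le c_1N\qquad\text{on }Z\cap Q.$$

Thus $Z$ meets at most $\Delta^{n-1+\varepsilon}$ of the subcubes of $Q$.

Cover $Z$ by $C(1+\operatorname{diam}Z)^nd^{-n}$ cubes of side $d$. Subdivide repeatedly, keeping only the cubes that meet $Z$, until the side first drops below $\ell$. If this takes $i$ steps, then $\Delta^i\le\Delta d/\ell$. The number of cubes is thus multiplied by at most $(\Delta d/\ell)^{n-1+\varepsilon}$. Enlarging $K$ gives the result. ∎
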